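# Deterministic Quasi-Polylogarithmic Approximation of Edit Distance in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can edit distance be approximated in linear time? Bar-Yossef, Jayram, Krauthgamer and Kumar obtained the factor $n^{3/7}$ in quasi-linear time, and this was later improved to $n^{1/3+o(1)}$. The published algorithms that reach subpolynomial factors in strongly subquadratic time are, as far as we know, all randomized and superlinear.

We give a deterministic algorithm that approximates the edit distance of two strings of length at most $n$ within a factor of $(\log n)^{O(\log\log n)}$ in $O(n)$ time. It runs on a word RAM and accepts arbitrary strings over an integer alphabet of polynomial size. Given time $O(n^{1+\varepsilon})$, for $0<\varepsilon\le 1/2$, the same algorithm achieves the factor $(\log n)^{O(\log(1/\varepsilon))}$.

## 1. Introduction

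The *edit distance* $\mathrm{ED}(x,y)$ is the least number of insertions, deletions and substitutions of characters that turn $x$ into $y$. The known exact algorithms take nearly quadratic time, which is too slow for long inputs. A *$\rho$-approximation* is a number between $\mathrm{ED}(x,y)$ and $\rho\cdot\mathrm{ED}(x,y)$.

Bar-Yossef, Jayram, Krauthgamer and Kumar [9] proposed studying the smallest $\rho$ attainable in linear or quasi-linear time. They solved the $k$ vs. $k^{7/4}$ gap problem in quasi-linear time, which gives $\rho=n^{3/7}$. We return to their question and obtain a quasi-polylogarithmic factor, in strictly linear time and without randomness.

### 1.1. Linear time algorithms

**Results.** We work on a RAM with words of $O(\log n)$ bits. Characters are integers bounded by $n^{O(1)}$.

**Theorem 1.1.** *There is a deterministic algorithm that, given two strings of length at most $n$ and a parameter $2\le T\le n$, runs in time $O(nT)$ and approximates their edit distance within a factor of*
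$$(\log n)^{O\left(1+\log\frac{\log n}{\log T}\right)}.$$
*In particular, it achieves $(\log n)^{O(\log\log n)}$ in time $O(n)$, and $(\log n)^{O(\log(1/\varepsilon))}$ in time $O(n^{1+\varepsilon})$ for $0<\varepsilon\le1/2$.*

**Corollary 1.2.** *For every $k\ge4$, the $k$ vs. $k(\log k)^{O(\log\log k)}$ gap edit distance problem can be solved deterministically in time $O(n)$.*

**Techniques.** Like Andoni and Onak [4], we proceed from short substrings to long ones, and represent the distances among substrings of one length by a sparse graph. A stage multiplies the length by some $b$ and loses a polylogarithmic factor. Two ingredients let us finish in $O(\log\log n)$ deterministic stages.

The first is a way to cover $N$ strings of length $\ell$ by sets of small diameter, so that every close pair lies in a common set. It takes time $N(\ell\log n)^{O(1)}$ and loses only a polylogarithmic factor. We learn a dictionary of centers from the strings, together with a Lipschitz map into $\ell_1$. Every string is either near a center or, under the map, far from much of the collection. The loss does not grow polynomially with $\ell$, so $b$ may be large.

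The second is that a stage which produces length $M$ needs to run this procedure on only $O(n/M^{1/10})$ positions. For large distance thresholds a regular grid of positions suffices. For small thresholds we use anchors, and treat nearly periodic regions separately. The saving pays for $b=M^{\Omega(1)}$, so the lengths grow doubly exponentially while each stage takes quasi-linear time. An initial compression of the input removes the remaining logarithms from the running time.

### 1.2. Related work

Batu, Ergün and Sahinalp [10] improved the quasi-linear time factor of [9] to $n^{1/3+o(1)}$. This is still the entry for that running time in the recent overview [19, Table 1].

The following algorithms are all randomized. Andoni and Onak [4] obtained the factor $F=2^{O(\sqrt{\log n\log\log n})}$ in time $nF$. Andoni, Krauthgamer and Onak [1] obtained $(\log n)^{O(1/\varepsilon)}$ in time $n^{1+\varepsilon}$. Constant factors were reached in strongly subquadratic time by Chakraborty et al. [11], and in time $n^{1+\varepsilon}$ by Andoni and Nosatzki [3]. Mao and Rubinstein [19] gave a slightly subquadratic approximation scheme, and a recent preprint [21] gives one with running time $n^{1+o(1)}$.

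Thus randomness and superlinear time together yield better factors than ours. In linear time, running [4] after a length reduction such as Lemma 4.1 gives a randomized factor of $2^{O(\sqrt{\log n\log\log n})}$. Theorem 1.1 replaces this by $2^{O((\log\log n)^2)}$, deterministically. The existence of a deterministic constant-factor approximation is listed as open in [13], even for strongly subquadratic time.

We borrow several ideas. Histograms of shifted substrings come from Ostrovsky and Rabani [23]. No embedding of all strings into $\ell_1$ has the distortion we need [22]; our map depends on the data and separates strings only on average. The alternative between a dense cluster and a good partition appears in nearest neighbor search [14, 2], and our soft choice of a center is the exponential mechanism [20]. Partitioning coordinates to exclude false negatives is used in [5, 24], and ball growing in [8].

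Anchors appear in [9]. Ours are a form of synchronizing set [17], built by the ruling set procedure of [7], and the case distinction on periodicity follows Cole and Hariharan [12]. Length reduction for edit distance is due to [10]; our version adapts recompression [15].

### 1.3. Preliminaries

Logarithms are binary, $n$ is assumed sufficiently large, and $\tilde O(\cdot)$ hides a fixed power of $\log n$. All algorithms below are deterministic. A family of sets *joins* two elements, possibly equal, if one of its sets contains both.

**Strings and alignments.** Positions start at $0$, and $x[i..j)$ is the part of $x$ on the positions $i,\dots,j-1$ that exist. The empty string is $\epsilon$. An *alignment* is an order-preserving partial matching between the positions of two strings. Edit distance satisfies the triangle inequality and is subadditive under concatenation. We also use two further properties.

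1. **Restriction:** if $|u|=|v|$, then $\mathrm{ED}(u[i..j),v[i..j))\le \mathrm{ED}(u,v)$. This is the monotonicity of the dynamic programming table along diagonals [25], applied at both ends.
2. **Moving endpoints:** $\mathrm{ED}(u[i..j),u[i'..j'))\le|i-i'|+|j-j'|$.

The *variation* of integers $\sigma_0,\dots,\sigma_{\ell-1}$ is $\sum_{z=0}^{\ell}|\sigma_z-\sigma_{z-1}|$, where $\sigma_{-1}=\sigma_\ell=0$.

**Proposition 1.3.** *If the variation is $f$, then two strings of length $\ell$ have an alignment that uses only pairs $(z,z+\sigma_z)$ and leaves at most $f$ positions unmatched in total.*

*Proof.* The sequence $z+\sigma_z$ goes from $-1$ to $\ell$. Match $z$ whenever $z+\sigma_z$ is below $\ell$ and exceeds all earlier terms. A value in $[0,\ell)$ is missed only if the sequence jumps over it. Hence at most $\sum_z\max(\sigma_z-\sigma_{z-1},0)=f/2$ positions of the second string are unmatched, and equally many of the first. □

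**Known algorithms.** All substrings of a length-$n$ text whose length is a given power of two can be assigned names of $\log n$ bits, equal exactly for equal substrings, in time $\tilde O(n)$ [16]. After linear-time preprocessing for longest common extension queries, the Landau–Vishkin algorithm [18] decides in time $O(k^2)$ whether two given substrings have edit distance at most $k$. We also need sparse neighborhood covers.

**Theorem 1.4** (Awerbuch, Berger, Cowen and Peleg [6]). *Given a radius $r$ and an undirected graph with $v$ vertices, $e$ edges and positive weights, one can compute in time $(v+e)\log^{O(1)}v$ a family of vertex sets with the following properties. Every ball of radius $r$ is contained in a set, every set has diameter $O(r\log v)$ in the graph metric, and every vertex lies in $O(\log v)$ sets.*

## 2. Covering algorithms for short strings

**Overview.** The letters in this section will later stand for substrings of the input, so they carry a pseudometric $d$. Given $g>0$, let $W(x,y)$ be the least cost of an alignment in which a matched pair $(a,a')$ costs $d(a,a')$ and an unmatched letter costs $g$. This is a pseudometric, and it is subadditive under concatenation. We access $d$ in the following way, where $\lambda$ is a sufficiently large constant times $\log^2n$.

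**Definition 2.1 (Smooth pseudometric).** A pseudometric $d$ on a set $V$ is *smooth* if for every $a\in V$ and every $r\in\{2^j:j\in\mathbb Z\}$ we can compute, in time $\log^{O(1)}n$, a rational probability vector $\psi_a^r$ on $V$ such that

1. its support has at most $\lambda$ letters, all within distance $\lambda r$ of $a$;
2. $\|\psi_a^r-\psi_{a'}^r\|_1\le d(a,a')/r$ for all $a,a'$.

**Theorem 2.2.** *There is a power of two $\Gamma=O(\log^9n)$ with the following property. Let $d$ be smooth and let $1\le g\le k\le n^{O(1)}$ be powers of two. Given $N\le n$ strings of length $\ell\le n$, one can compute in time $N(\ell\log n)^{O(1)}$ a family of sets of these strings that joins every pair with $W\le k$, and whose sets have $W$-diameter at most $\Gamma k$.*

*Proof.* Repeated input strings are treated as separate elements. We first replace $W$ by a distance that we can evaluate. Choose $J$ with $2\ell\le2^J<4\ell$, put $r_0=g/2^J$, and define
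$$\hat d(a,a')=\max_{r_0\le r\le2g}r\,\|\psi_a^r-\psi_{a'}^r\|_1 .$$
Here and below $r$ ranges over powers of two. Let $\hat W$ be defined like $W$, with the pseudometric $\hat d$ in place of $d$. It can be computed by dynamic programming, and $\hat W\le W$ because $\hat d\le d$.

If $\hat d(a,a')<4g$, take the least $r\ge r_0$ with $\hat d(a,a')<2r$. The supports of $\psi_a^r$ and $\psi_{a'}^r$ intersect, so $d(a,a')\le2\lambda r\le2\lambda(\hat d(a,a')+r_0)$. A matched pair with $\hat d\ge4g$ can be left unmatched instead. Therefore input strings satisfy
$$W(x,y)\le2\lambda\,(\hat W(x,y)+g).\tag{1}$$

The algorithm is recursive, and uses Lemmas 2.3–2.5 below. On a set $S$, initially the whole input, it does the following.

1. Compute the dictionary $\mathcal D$ and the map $\Phi:S\to[0,10\ell g]^\nu$ of Lemma 2.3.
2. Approximate each coordinate within $k/\nu$ by a nonnegative multiple of $k/\nu$, and write the multiplier in unary. Hamming distances, scaled by $k/\nu$, now agree with $\ell_1$ distances under $\Phi$ up to $2k$. Pairs with $W\le k$ have Hamming distance $O(\nu\log^2n)$. Apply Lemma 2.4 with this radius, and then Lemma 2.5. The resulting clusters join all pairs with $W\le k$, have total size at most $(1+1/\log n)|S|$, and have diameter at most $\Delta=O(k\log^5n)$ under $\Phi$.
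3. For each $C\in\mathcal D$, output $\{x\in S:\hat W(x,C)\le16\lambda(k+\Delta)+k\}$.
4. Recurse on the clusters of size less than $|S|/2$.

The recursion has depth at most $\log n$, so the sets at any one depth have total size $O(N)$. This gives the time bound. The diameter bound follows from (1) and the triangle inequality for $\hat W$.

Suppose $W(x,y)\le k$, and consider a deepest call whose set $S$ contains both strings. They lie in a common cluster $Y$, and $|Y|\ge|S|/2$ by the choice of the call. Lemma 2.3 gives $C\in\mathcal D$ with $\hat W(x,C)\le16\lambda(k+\Delta)$. The set output for $C$ contains both $x$ and $y$. □

For a set $\mathcal D$ of strings, write $\hat W(x,\mathcal D)=\min_{C\in\mathcal D}\hat W(x,C)$.

**Lemma 2.3.** *For a nonempty set $S$ of input strings there are a set $\mathcal D$ of $(\ell\log n)^{O(1)}$ strings of length at most $4\ell$ and a map $\Phi:S\to[0,10\ell g]^\nu$, with $\nu=(\ell\log n)^{O(1)}$, such that:*

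*(a) $\|\Phi(x)-\Phi(y)\|_1\le O(\log^2n)\,W(x,y)$ for all $x,y\in S$;*

*(b) for all $x\in S$ and all $Y\subseteq S$ with $|Y|\ge|S|/2$,*
$$\hat W(x,\mathcal D)\le16\lambda\Big(g+\operatorname*{avg}_{z\in Y}\|\Phi(x)-\Phi(z)\|_1\Big).$$

*The set $\mathcal D$, and $\Phi$ to $O(\log n)$ bits of precision, can be computed in time $|S|(\ell\log n)^{O(1)}$.*

*Proof.* For $0\le i\le J$, the *level-$i$ pieces* of a string $x$ are the strings $x[a..a+2^i)$ for $-2^i<a<|x|$, counted with multiplicity. An input string has at most $5\ell$ of them. For $i=0,\dots,J$ in turn we build a dictionary $\mathcal D_i$ of strings of length at most $2^i$, starting from $\{\epsilon\}$. We then take $\mathcal D=\mathcal D_J$.

At level $i$ we use the scales $r_0\le r\le2^{i+1}g$. At each scale, a piece $w$ receives a probability vector $\psi_w$ and is declared *popular* or *rare*. Let $\mu_x=\mu_x^{i,r}$ be the sum of $\psi_w$ over the level-$i$ pieces of $x$. Let $\bar\mu$ dominate $\operatorname{avg}_{x\in S}\mu_x$ coordinatewise and have total mass at most $6\ell$. We obtain it by computing this average to $O(\log n)$ bits, erring upward.

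*Level $0$.* A piece is a letter $a$, and we start from the vector $\psi_a^r$. Call a coordinate *heavy* if its $\bar\mu$-mass is at least $1/(16\lambda)$. Add the $O(\lambda\ell)$ heavy letters to $\mathcal D_0$. Pack the other coordinates in use greedily into $O(\lambda\ell)$ groups of mass at most $1/(8\lambda)$, and merge each group into one coordinate by summation. This does not increase $\ell_1$ distances.

A piece is popular if its support contains a heavy letter. For a rare piece $w$, let $G_w$ be its support after merging.

*Level $i\ge1$.* The coordinates are the candidates $\mathcal C_i=\{CC':C,C'\in\mathcal D_{i-1}\}$. Let $\psi_w(C)$ be proportional to $e^{-\hat W(w,C)/r}$, and put
$$G_w=\{C\in\mathcal C_i:\hat W(w,C)\le\hat W(w,\mathcal C_i)+\lambda r\}.$$
A piece is popular if $\bar\mu(G_w)>1/8$.

A candidate drawn in proportion to $\bar\mu$ lies in the set $G_w$ of a given popular piece with probability at least $1/(48\ell)$. So the greedy hitting set algorithm finds $O(\ell\log n)$ candidates that meet $G_w$ for all popular pieces of strings in $S$. Add them to $\mathcal D_i$.

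Every dictionary thus has size $\tilde O(\ell)$, which gives the bounds on time and dimension. It also gives $|\mathcal C_i|e^{-\lambda}\le1/2$, and hence $\psi_w(G_w)\ge1/2$. With the convention $\hat W(w,\mathcal C_0)=0$, at every level and scale we have
$$\begin{aligned}
w\text{ popular}&\ \Longrightarrow\ \hat W(w,\mathcal D_i)\le\hat W(w,\mathcal C_i)+\lambda r,\\
w\text{ rare}&\ \Longrightarrow\ \psi_w(G_w)\ge1/2\ \text{ and }\ \bar\mu(G_w)\le1/8 .
\end{aligned}\tag{2}$$
Define $\Phi(x)$ as the concatenation of the $O(\log^2n)$ vectors $r2^{-i}\mu_x^{i,r}$.

*Proof of (a).* At a level $i\ge1$, pieces at $\hat W$-distance $t$ satisfy $\psi_{w'}\ge e^{-2t/r}\psi_w$, so $\|\psi_w-\psi_{w'}\|_1\le4t/r$. At level $0$ we have the bound of Definition 2.1. Transform $x$ into $y$ one operation at a time, insertions first. The vectors $\mu$ are also defined for the intermediate strings.

A substitution of cost $t$ affects $2^i$ pieces, so it changes $r2^{-i}\mu$ by at most $4t$. An insertion creates one new piece, which starts at the inserted letter, and changes fewer than $2^i$ others, each by distance at most $2g$. It therefore changes $r2^{-i}\mu$ by at most $r2^{-i}+8g\le10g$. Deletions are symmetric. Summing over $(i,r)$ proves (a).

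*Proof of (b).* Let $t_{i,r}$ be the number of level-$i$ pieces of $x$ that are rare at scale $r$, and let $G$ be the union of their sets $G_w$. By (2), $\mu_x(G)\ge t_{i,r}/2$, whereas $\operatorname{avg}_{z\in Y}\mu_z(G)\le2\bar\mu(G)\le t_{i,r}/4$. Hence
$$t_{i,r}\le4\operatorname*{avg}_{z\in Y}\|\mu_x^{i,r}-\mu_z^{i,r}\|_1.\tag{3}$$

Every level-$i$ piece $w$ of $x$ satisfies
$$\hat W(w,\mathcal D_i)\le\hat W(w,\mathcal C_i)+\lambda\Big(r_0+2\sum_{r:\ w\text{ is rare at }r}r\Big).\tag{4}$$
To see this, apply (2) at the least scale where $w$ is popular. If there is no such scale, use $\hat W(w,\epsilon)\le2^ig$.

Put $E_i=2^{-i}\sum_w\hat W(w,\mathcal D_i)$, summing over the level-$i$ pieces of $x$, and put $E_{-1}=0$. For $i\ge1$, each piece is a concatenation of two parts that are empty or are pieces of level $i-1$. Each piece of level $i-1$ is used twice in this way. Thus $2^{-i}\sum_w\hat W(w,\mathcal C_i)\le E_{i-1}$, and (4) gives
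$$E_i\le E_{i-1}+\lambda2^{-i}\Big(5\ell r_0+2\sum_r r\,t_{i,r}\Big).$$
The coefficient of $E_{i-1}$ is $1$, so the errors of the levels only add. By (3),
$$E_J\le\lambda\Big(5g+8\operatorname*{avg}_{z\in Y}\|\Phi(x)-\Phi(z)\|_1\Big).$$
At least $2^{J-1}$ pieces of level $J$ equal $x$. Therefore $\hat W(x,\mathcal D)\le2E_J$. □

**Lemma 2.4.** *Given $N\le n$ points of $\{0,1\}^D$ and an integer $r\ge1$, where $D,r\le n^{O(1)}$, one can compute in time $N(Dr\log n)^{O(1)}$ a family of sets of Hamming diameter $O(r\log n)$ that joins all pairs at distance at most $r$.*

*Proof.* Let $t$ be a sufficiently large constant times $\log n$, and let $p$ be a prime with $rt<p\le2rt$. Affine maps give a pairwise independent family of at most $p^2D$ functions from the coordinates to $\mathbb F_p$. For each $\gamma\in\mathbb F_p$ we keep a collection of disjoint buckets, initially one bucket holding all points. Each of $t$ rounds has two steps.

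1. For each bucket $B$, compute its coordinatewise majority $c$. Output the set of points of $B$ within distance $20p+r$ of $c$. Remove from $B$ those within distance $20p$.
2. Choose one function $f$ from the family. For every $\gamma$, split the buckets of $\gamma$ according to the bits in $f^{-1}(\gamma)$. We try all functions and take one that minimizes the resulting sum $\sum|B|^2$ over all buckets of all collections.

Consider a bucket $B$ at the start of a round. Suppose some $x\in B$ has at least $3|B|/4$ points of $B$ within distance $4p$. At every coordinate where $c$ differs from $x$, at least $|B|/4$ of these points differ from $x$. So $c$ is within $16p$ of $x$, and step 1 removes all of these points.

Otherwise, at least a quarter of the ordered pairs in $B$ are at distance more than $4p$. By Chebyshev's inequality, a random $f$ separates each such pair with probability at least $3/4$. In both cases the expected contribution of $B$ after the round is at most $\frac{13}{16}|B|^2$. The sum starts at $pN^2$, so all buckets are empty after $t$ rounds.

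For a pair at distance at most $r$, the chosen functions take at most $rt<p$ values on the coordinates where the two points differ. For any other value $\gamma$, the points stay in one bucket until one of them is removed. The set output at that moment contains both. □

**Lemma 2.5.** *Let $\mathcal F$ be a family of subsets of $S$, where $|S|\le n$, each of diameter at most $\Delta_0$ in some pseudometric. In time linear in the input size one can compute clusters of diameter $O(\Delta_0\log^2n)$ and total size at most $(1+1/\log n)|S|$, such that every member of $\mathcal F$ is contained in a cluster.*

*Proof.* Let $B_0$ consist of one remaining point. Let $B_{j+1}$ be the union of $B_j$ with all remaining sets that meet it. Stop at the first $j$ with $|B_{j+1}|\le(1+1/\log n)|B_j|$; then $j=O(\log^2n)$. Output $B_{j+1}$, delete the points of $B_j$ and the sets that meet $B_j$, and repeat.

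Remaining sets contain only remaining points, and every set is scanned once. The deleted sets $B_j$ are disjoint, which bounds the total size. □

## 3. Algorithms for long substrings

**Overview.** In this section $n$ is a power of two, and $Z$ is a two-way infinite string with period $n$. Positions are taken modulo $n$. Define the pseudometrics
$$\delta_L(p,q)=\mathrm{ED}\big(Z[p-L..p+L),\,Z[q-L..q+L)\big).$$
By Section 1.3,
$$\delta_L(p,p+t)\le2|t|\qquad\text{and}\qquad\delta_L(p+t,q+t)\le\delta_{L'}(p,q)\ \text{ for }L'\ge L+|t|.\tag{5}$$
We maintain a graph whose metric lies between two such distances.

**Definition 3.1 (Spanner).** For $\alpha\ge1$, an *$(m,\alpha)$-spanner* is a connected undirected graph $G$ whose vertices include $\mathbb Z_n$ and whose shortest path distance satisfies
$$\delta_m(p,q)/\alpha\le d_G(p,q)\le\delta_{16m}(p,q)\qquad\text{for all }p,q\in\mathbb Z_n.$$
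It has at most $n\log^4n$ edges, with weights that are multiples of $1/16$ in $[0,n]$.

**Theorem 3.2.** *There is an absolute constant $c\ge1$ with the following property. Let $m\ge1$ and $b\ge32$ be powers of two, and suppose $M=bm$ satisfies $\log^{20}n\le M\le n/64$. Let $s$ be the largest power of two not exceeding $M^{1/10}$. From an $(m,\alpha)$-spanner $G$ one can compute an $(M,O(\alpha\log^{10}n))$-spanner in time $\tilde O(n+nb^c/s)$.*

*Proof.* For each $k=1,2,4,\dots,32M$, let $P_k$ be the set of multiples of $k$ in $\mathbb Z_n$. We compute a family $\mathcal F_k$ of total size $O(n\log^2n)$ that joins all $p,q\in P_k$ with $\delta_{16M}(p,q)\le8k$, and whose sets have $\delta_M$-diameter $O(k\alpha\log^{10}n)$. For $k\ge s$ we apply Lemma 3.4 below to $P_k$, which has at most $n/s$ elements, with $L=M$ and threshold $8k$. For $k<s$ we apply Lemma 3.6. In both cases we then add to $\mathcal F_k$ the intervals $[p,p+k)$ for $p\in P_k$.

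The new graph has a vertex for each nonempty set in each $\mathcal F_k$, connected to the members of the set by edges of weight $k/16$. Positions with identical substrings $Z[p-16M..p+16M)$ are linked by a path of edges of weight zero. There are $O(n\log^3n)$ edges.

Passing through a set of $\mathcal F_k$ costs $k/8$ and moves by $O(k\alpha\log^{10}n)$ in $\delta_M$. This proves the lower bound on graph distances.

For the upper bound, let $\delta_{16M}(p,q)\in(k/2,k]$; distance zero is handled by the zero edges. Round $p$ and $q$ down to $P_k$. By (5), the rounded positions are at distance at most $5k$, so $\mathcal F_k$ joins them. Thus $p$ reaches $q$ through three sets, at cost $3k/8<\delta_{16M}(p,q)$. □

We keep the notation of Theorem 3.2 for the rest of the section.

### 3.1. Covering a given set of positions

**Lemma 3.3.** *After $\tilde O(n)$ preprocessing, the pseudometric $\min(d_G,U)/h$ is smooth for every $U>0$ and every power of two $h$.*

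*Proof.* We first treat $d_G$. Contract the edges of weight zero. For $r\le1/32$, let $\psi_a^r$ be concentrated on a representative of the class of $a$. For $r\ge n^3$, which exceeds the diameter, use one fixed vertex.

For each of the other $O(\log n)$ scales, apply Theorem 1.4 with radius $4\kappa r$, where $\kappa=O(\log n)$ bounds the number of sets containing a vertex. For a set $X$ of the cover put
$$f_a(X)=\min\{1,\ d_G(a,V(G)\setminus X)/(4\kappa r)\},$$
where the distance to the empty set is infinite. Running Dijkstra's algorithm on the edges incident to each $X$ computes all nonzero values in time $\tilde O(n)$.

We have $\|f_a\|_1\ge1$ and $\|f_a-f_{a'}\|_1\le d_G(a,a')/(2r)$. Normalize $f_a$, which at most doubles the latter bound, and place the mass of $X$ on a fixed vertex of $X$. The support then lies within distance $O(r\log^2n)$ of $a$, as required.

For $\min(d_G,U)/h$ at scale $r$, use the vector of $d_G$ at scale $rh$ if $rh\le U/2$. Its changes are bounded by $\min(d_G/(rh),2)\le\min(d_G,U)/(rh)$. If $rh>U/2$, the diameter is less than $2r$ and one fixed vertex suffices. □

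**Lemma 3.4.** *Let $P\subseteq\mathbb Z_n$, let $L\in\{M,7M\}$, and let $k\ge1$ be a power of two. After the preprocessing of Lemma 3.3, one can compute in time $|P|(b\log n)^c$ a family of subsets of $P$ that joins all pairs with $\delta_{L+M}\le k$. Its sets have $\delta_L$-diameter $O(k\alpha\log^{10}n)$, and each position lies in $O(\log n)$ of them.*

*Proof.* If $k>M$, output the single set $P$. Otherwise put
$$g=\max(1,k/b),\quad w=128\Gamma k,\quad U=4w,\quad H=512\Gamma b^2,\quad h=\min(m/g,H).$$
We encode a position $p$ by a string $A_p$ over $V(G)$. It has $B=2L/m+1\le15b$ blocks of $h$ letters each. For $0\le t<B$ and $0\le j<h$, the letter with index $z=th+j$ is the vertex $p+o(z)$, where
$$o(z)=-L-m+tm+jg.$$
We call $j$ the *column* of $z$. Let $W$ have letter distance $\min(d_G,U)/h$ and cost $g$ per unmatched letter. We show below that
$$\delta_{L+M}(p,q)\le k\ \Longrightarrow\ W(A_p,A_q)\le128k,\tag{6}$$
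$$W(A_p,A_q)\le w\ \Longrightarrow\ \delta_L(p,q)\le3\alpha w.\tag{7}$$

Given these, apply Theorem 2.2 with threshold $128k$. The strings have length $Bh$, which is at most $n$ and is $O(b^3\Gamma)$. We obtain sets of $\delta_L$-diameter at most $3\alpha w$ that join the required pairs. Now apply Theorem 1.4, with radius $2$, to the unweighted incidence graph of positions and sets, and intersect the resulting sets with $P$. This bounds the overlap and multiplies the diameter by $O(\log n)$.

Call a pair of indices $(z,z')$ *straight* if $o(z')-o(z)=g(z'-z)$. Pairs inside one block are straight. If $h=m/g$, all pairs are straight; otherwise $h=H$.

*Proof of (6).* Fix an alignment with at most $k$ edits between the substrings of radius $L+M$ around $p$ and $q$. For an offset $i$ from $p$, let $I(i)$, $D(i)$ and $e(i)$ count the insertions, the deletions and all edits made until the alignment reaches $p+i$. Put
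$$\sigma_z=\lfloor I(o(z))/g\rfloor-\lfloor D(o(z))/g\rfloor.$$
Then $|\sigma_z|\le k/g\le b$, and the variation is at most $2k/g$. Align $A_p$ with $A_q$ by Proposition 1.3. The unmatched letters cost at most $2k$.

Let $(z,z+\sigma_z)$ be a straight matched pair, and let $i=o(z)$. The number $g\sigma_z$ differs from the true shift $I(i)-D(i)$ by at most $g-1\le k/b$. Since $17m\le M$, the offsets $i\pm16m$ lie in the aligned range. Taking the corresponding part of the alignment and moving endpoints gives
$$d_G(p+i,q+i+g\sigma_z)\le\delta_{16m}(p+i,q+i+g\sigma_z)\le2\big(e(i+16m)-e(i-16m)\big)+2k/b.$$
Within one column the offsets are $m$ apart, so these bounds sum to at most $64k+30k$. There are $h$ columns, each weighted by $1/h$. Hence the straight pairs cost at most $94k$.

Other matched pairs occur only if $h=H$. There are at most $2b$ of them per block, each of cost at most $U/H=k/b^2$. They contribute at most $30k$, and (6) follows.

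*Proof of (7).* Fix an alignment of $A_p$ and $A_q$ of cost at most $w$. It leaves $f\le w/g$ letters unmatched, and every matched pair has $|z'-z|\le f$. For a column $j$ of $A_p$, let $X_j$ be the sum of $\min(d_G,U)$ over its matched letters, plus $hg$ for each of its unmatched letters. The average of $X_j$ is at most $w$, so at least half of the columns have $X_j\le2w$. In such a column no distance is truncated, because $U>2w$.

If $h=m/g$, take any such column. Its matched pairs are straight, and each unmatched letter contributes $m$ to $X_j$. Otherwise $hg=Hg\ge4wb$, so such a column has no unmatched letters, and $2f<h/2$. We can then take one with $f\le j<h-f$, and its pairs are straight as well.

For the chosen column write $i_t=o(th+j)$. If $z=th+j$ is matched to $z'$, put $\eta_t=g(z'-z)$. Otherwise put $\eta_t=\eta_{t-1}$, with $\eta_{-1}=0$. The displacement $z'-z$ changes only at unmatched letters, so the variation of $(\eta_t)$ is at most $gf\le w$.

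Let $u$ and $v$ be the substrings of length $Bm$ starting at $p+i_0$ and $q+i_0$. Let $v^*$ be the concatenation of the length-$m$ substrings starting at $q+i_t+\eta_t$. We compare $u$ with $v^*$ block by block. By restriction and the spanner property, a matched block costs at most $\alpha\, d_G(p+i_t,q+i_t+\eta_t)$. An unmatched block costs at most $m$. Thus $\mathrm{ED}(u,v^*)\le\alpha X_j\le2\alpha w$.

Proposition 1.3, applied to the individual characters, gives $\mathrm{ED}(v^*,v)\le w$. Finally, $u$ and $v$ cover the offsets $[-L,L)$, so restriction yields (7). □

### 3.2. Covering the grid for small thresholds

For $k<s$, the set $P_k$ is too large for Lemma 3.4. We replace it by two sets of $O(n/s)$ positions.

The *gram* at $i$ is $Z[i..i+2s)$. A string is *periodic* if it has a period at most $s$. If all length-$2s$ substrings of a string of length at least $2s$ are periodic, then so is the string. Indeed, consecutive ones overlap in $2s-1$ characters, so they have the same least period by the Fine–Wilf theorem. Put $R=s(\log n+3)$.

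**Lemma 3.5.** *In time $\tilde O(n)$ one can choose a set of positions, called anchors, such that:*

*(a) distinct anchors are more than $s$ apart;*

*(b) if $Z[i-R..i+R)=Z[i'-R..i'+R)$, then both or neither of $i,i'$ are anchors;*

*(c) if the gram at $i$ is not periodic, then there is an anchor within distance $R$ of $i$.*

*Proof.* Give the grams names of $\log n$ bits. Initially, $i$ is alive if its gram does not occur again at any of $i+1,\dots,i+s$. This includes all positions with nonperiodic grams. In round $j$, remove each live position whose name has $j$-th bit $1$ and which has a live position with $j$-th bit $0$ within distance $s$. The anchors are the positions alive after $\log n$ rounds.

Two initially live positions within distance $s$ have different names, so they cannot both survive. This proves (a). The initial status of $i$ depends only on $Z[i..i+3s)$, and each round extends the dependence by $s$ in both directions. This proves (b). A position removed in some round has a survivor of that round within distance $s$, which gives (c). □

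**Lemma 3.6.** *Let $1\le k<s$ be a power of two and put $K=8k$. In time $\tilde O(n+nb^c/s)$ one can compute a family of total size $O(n\log^2n)$ that joins all $p,q\in P_k$ with $\delta_{16M}(p,q)\le K$, and whose sets have $\delta_M$-diameter $O(k\alpha\log^{10}n)$.*

*Proof.* Put
$$Q=2s(K+1),\qquad R'=2Q+2R+K,\qquad H_0=K(2R/s+3)=O(k\log n).$$
All three are $O(s^2)$, while $M\ge s^{10}$. We assign labels of two kinds to the positions in $P_k$. For each label, we output the set of positions that carry it.

*Anchor labels.* Let $\mathcal A(p)$ be the set of offsets $t$ such that $|t|\le6M$ and $p+t$ is an anchor. Call $p$ *sparse* if $|\mathcal A(p)|\le H_0$. The list $\mathcal L(p)$ contains the $H_0+1$ smallest elements of $\mathcal A(p)$, or all of them if there are fewer. If $p$ is sparse, the list also contains every multiple of $R'$ in $[-6M,6M]$ that is within $2R'$ of an element of $\mathcal A(p)$. The lists have total size $O(H_0n/k)=O(n\log n)$.

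Let $P'=\{p+t:p\in P_k,\ t\in\mathcal L(p)\}$. To bound its size, divide $\mathbb Z_n$ into blocks of length $M$. In each block, the ranges $[p-6M,p+6M]$ of the first and last sparse positions cover those of all other sparse positions. So at most $2H_0n/M$ anchors lie in the range of a sparse position. There are at most $n/s$ anchors altogether, and therefore
$$|P'|\le n/s+O(R'H_0n/M)=O(n/s).$$

Apply Lemma 3.4 to $P'$ with $L=7M$ and threshold $4K$. For a resulting set $F$ and an integer $j$, give $p$ the label $(F,j)$ if some $t\in\mathcal L(p)$ has $p+t\in F$ and $|t-jK|\le2K$. This makes $O(n\log^2n)$ assignments. If $p$ and $q$ receive the same label through offsets $t$ and $t'$, then by (5),
$$\delta_M(p,q)\le\delta_{7M}(p+t,q+t)\le\delta_{7M}(p+t,q+t')+8K=O(k\alpha\log^{10}n).$$

*Periodic labels.* For each block $[a,a+M)$ and each $1\le\pi\le s$, put $\tau=\pi\lfloor M/(s\pi)\rfloor$, so that $M/(2s)\le\tau\le M/s$. Test whether
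$$\delta_{3M}(a,a-j\tau)\le4K\qquad\text{for all integers }0\le j\le M/\tau.\tag{8}$$
With the Landau–Vishkin algorithm, all tests take time $O(s^2K^2)=O(M)$ per block.

A block *passes* if (8) holds for some $\pi$. In that case fix one such $\tau$, and for $p\in P_k$ in the block put $p^*=a+((p-a)\bmod\tau)$. By (5) and (8), $\delta_{2M}(p,p^*)\le4K$.

There are at most $n/s$ positions $p^*$. Apply Lemma 3.4 to them with $L=M$ and threshold $16K$, and label $p$ by every set that contains $p^*$. This makes $O(n\log n)$ assignments. Positions with a common label are again at $\delta_M$-distance $O(k\alpha\log^{10}n)$.

*Close pairs share a label.* Let $p,q\in P_k$, and fix an alignment that witnesses $\delta_{16M}(p,q)\le K$. An interval is *clean* if the alignment copies it to the other string with no edit inside. Its offset then changes by at most $K$. We distinguish three cases.

**Case 1:** some $t\in\mathcal A(p)$ and $t'\in\mathcal A(q)$ have $|t-t'|\le K$. Call such offsets *partners*. By Lemma 3.5(b), an element $t$ of either set has a partner if $[t-R,t+R)$ is clean and $|t|\le6M-K$. By Lemma 3.5(a), one edit spoils at most $2R/s+1$ of these intervals. Hence each set has at most $H_0$ elements without a partner. This count is valid in all three cases.

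Let $t$ and $t'$ now be the least elements with partners in the two sets. They belong to $\mathcal L(p)$ and $\mathcal L(q)$ respectively, and minimality gives $|t-t'|\le K$. By (5), $\delta_{8M}(p+t,q+t')\le3K$. So some $F$ contains both positions, and $p$ and $q$ share the label $(F,\lfloor t/K\rfloor)$.

**Case 2:** there are no partners, but some $t\in\mathcal A(p)$ and $t'\in\mathcal A(q)$ have $|t-t'|\le R'$. By the count above, $p$ and $q$ are both sparse. Round $t$ toward zero to a multiple $t''$ of $R'$. Then $t''$ is in both lists and $\delta_{8M}(p+t'',q+t'')\le K$. So $p$ and $q$ share an anchor label.

**Case 3:** all $t\in\mathcal A(p)$ and $t'\in\mathcal A(q)$ have $|t-t'|>R'$. By Claim 3.7 below, the blocks of $p$ and $q$ both pass. Then $\delta_{2M}(p^*,q^*)\le9K$, so $p$ and $q$ share a periodic label. □

**Claim 3.7.** *In Case 3, the blocks containing $p$ and $q$ pass.*

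*Proof.* By symmetry it suffices to consider $p$. Cut the offsets from $p$ into consecutive segments of length $Q$. Each segment consists of $K+1$ disjoint intervals of length $2s$, and at least one of them is clean. Choose one clean interval per segment, from the last segment wholly to the left of $-5M$ to the first one wholly to the right of $5M$. Call these intervals $J_0,\dots,J_r$.

Let $u_i$ be the substring from the start of $J_{i-1}$ to the end of $J_i$, and let $v_i$ be the substring aligned with it around $q$. These two strings agree in their first $2s$ characters and in their last $2s$ characters. If both contained a nonperiodic gram, Lemma 3.5(c) would give elements of $\mathcal A(p)$ and $\mathcal A(q)$ within distance $2Q+K+2R=R'$. So for each $i$ we can choose one of $u_i,v_i$ in which all grams are periodic.

Glue the chosen strings along their common ends. Every length-$2s$ substring of the result $y$ lies inside one chosen string. Therefore $y$ has a period $\pi\le s$.

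Let $u$ be the substring around $p$ from the start of $J_0$ to the end of $J_r$. We obtain $y$ from $u$ by performing some of the edits of the alignment, so $\mathrm{ED}(u,y)\le K$. Truncating $y$ or extending it periodically gives a string of length $|u|$, with period $\pi$, at distance at most $2K$ from $u$. By restriction, two substrings of $u$ of equal length whose starts differ by a multiple of $\pi$ are at distance at most $4K$.

All substrings in (8) lie within the offsets $[-5M,5M)$ from $p$, and $\pi$ divides $\tau$. Hence (8) holds. □

## 4. Approximating the edit distance

**Overview.** We iterate Theorem 3.2, each time with the largest $b$ that the time budget allows. The resulting algorithm is then run on shortened inputs.

*Proof of Theorem 1.1.* We first obtain the running time $\tilde O(nT)$. After increasing $n$ by a constant factor, we may assume that it is a power of two and that $|x|,|y|\le n/64$. Let one period of $Z$ contain $x$ starting at position $0$, $y$ starting at position $n/2$, and a new blank character elsewhere. Put $M_0=n/64$. Erasing blanks cannot increase edit distance, and the lengths of $x$ and $y$ differ by at most $\mathrm{ED}(x,y)$. Hence
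$$\mathrm{ED}(x,y)\le\delta_{M_0}(0,n/2),\qquad\delta_{16M_0}(0,n/2)\le2\,\mathrm{ED}(x,y).$$
For an $(M_0,\alpha)$-spanner $G$, the number $\alpha\,d_G(0,n/2)$ is thus a $2\alpha$-approximation. Dijkstra's algorithm computes it.

Define a decreasing sequence of lengths as follows. While $M_j\ge\log^{20}n$, let $s_j$ be the value of $s$ for $M=M_j$. Let $b_j$ be the largest power of two not exceeding $\min(M_j,(s_jT)^{1/c})$, and put $M_{j+1}=M_j/b_j$.

For large $n$ we have $b_j\ge32$ and $b_j\ge M_j^{1/(20c)}$. So $\log M_j$ decreases by a constant factor at each step. Moreover, if $M_j\le T^{1/c}$ then $M_{j+1}=1$. The sequence therefore ends after
$$O\Big(1+\log\frac{\log n}{\log T}\Big)$$
steps, at some length $m<\log^{20}n$.

For this $m$, link positions with $\delta_{16m}=0$ by paths of weight zero, and connect all positions to one new vertex by edges of weight $1/2$. This is an $(m,2m)$-spanner. Now apply Theorem 3.2 along the sequence in reverse. Each application takes time $\tilde O(nT)$ and multiplies $\alpha$ by $O(\log^{10}n)$. The bound on the number of edges in Definition 3.1 is fixed, so the logarithmic factors in the running time do not compound. We obtain the claimed approximation in time $O(nT\log^{c'}n)$, for an absolute constant $c'$.

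Finally, apply Lemma 4.1 below to the original strings, with $t=O(\log\log n)$ chosen to reduce their lengths to $O(n/\log^{c'}n)$. Run the algorithm above on the shortened strings and multiply its answer by $2^t$. The total time is $O(nT)$, and the approximation factor grows by $12^t=\log^{O(1)}n$. □

**Lemma 4.1.** *Given strings $x,y$ of length at most $n$ and an integer $t=O(\log n)$, one can compute in time $O(n)$ strings $x',y'$ of total length at most $2n(7/8)^t+2$ such that*
$$2^{-t}\,\mathrm{ED}(x,y)\le\mathrm{ED}(x',y')\le6^t\,\mathrm{ED}(x,y).$$

*Proof.* We perform $t$ rounds. A round replaces some disjoint pairs of adjacent characters by new characters, one new character for each type of pair, by the same rule in both strings. Let $N$ be the current total length, so there are at least $N-2$ adjacent pairs.

If at least half of these pairs consist of equal characters, pair up the characters of each maximal run from the left. This merges at least $(N-2)/4$ pairs.

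Otherwise, split the alphabet into a left and a right class, and merge every left character that is followed by a right character with that character. Such pairs cannot overlap. A random split merges a quarter of the unequal pairs in expectation. The method of conditional expectations therefore finds, in linear time, a split that merges at least $(N-2)/8$ pairs.

In both cases $N-2$ shrinks to at most $7/8$ of its value. We rename the characters by radix sort at the start and after each round, so the total time is $O(n)$.

A new character stands for at most two old ones, so a round reduces the distance by a factor of at most $2$. For the other direction, it suffices to show that inserting one character changes the image of a string by at most three edits, since a substitution is a deletion followed by an insertion.

Under the second rule, only the output characters that cover the inserted character or its two neighbors can change. Under the first rule, lengthening a run or adding a new run at a run boundary costs one edit. Splitting a run costs at most three: one for the inserted character, one for an unpaired character before it, and one at the end of the run. □

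*Proof of Corollary 1.2.* If $k\le\sqrt n$, the Landau–Vishkin algorithm decides exactly whether $\mathrm{ED}(x,y)\le k$ in time $O(n)$. Otherwise $\log n\le2\log k$, so Theorem 1.1 with $T=2$ has factor $\rho=(\log k)^{O(\log\log k)}$. Accept if and only if its output is at most $\rho k$. □

## 5. Discussion

Our linear time factor is the product of $O(\log\log n)$ polylogarithmic losses. The losses multiply because each stage sees the shorter substrings only through the previous spanner. Inside a stage, by contrast, the errors of the dictionary levels add. Carrying this additive behavior from one stage to the next would be a natural route to a deterministic polylogarithmic factor in linear time. We do not know how to do so.

A constant factor appears to need a different idea, since Lemma 2.3 already pays once for each of its logarithmically many levels. In particular, we do not resolve the question of a deterministic, strongly subquadratic constant-factor approximation [13]. We have not tried to optimize constants, and the algorithm as described returns an estimate of the distance rather than an alignment.
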